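\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\def\R{\mathbb R}
\def\EE{\mathbb E}
\def\PP{\mathbb P}
\def\cO{\mathcal O}
\def\cC{\mathcal C}
\def\eps{\varepsilon}

\title{\textbf{When Diagonal Scaling Beats PAGE:\\ Tight Complexity of Nonconvex Finite Sums\\ in Terms of the Off-Diagonal Hessian}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study diagonally scaled methods for finding an $\eps$-stationary point of an average of $n$ nonconvex $L$-smooth functions with initial gap $\Delta$. The guarantee of Sadiev et al.\ for {\tt Scaled SARAH} is no better than the complexity $n+\sqrt nL\Delta/\eps^2$ of the unscaled method {\tt PAGE}. Let $\delta\le L$ be the largest distance from the Hessian of the objective to the set of diagonal matrices. The diagonal may be indefinite and may change from point to point. We prove that the optimal complexity is, up to logarithmic factors,
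\[
n+\min\left\{\frac{\sqrt nL\Delta}{\eps^2},\ n^{3/4}\left(\frac{\sqrt{L\delta}\,\Delta}{\eps^2}+\frac{\sqrt{L\Delta}}{\eps}\right)\right\}.
\]
Thus, at high accuracy, diagonal structure yields a polynomial gain exactly when $\delta$ is polynomially smaller than $L/\sqrt n$. The upper bound comes from a new scaled method that uses only component gradients and does not need to know $\delta$. The lower bound holds for all randomized methods, even with access to function values and derivatives of every order. We also obtain a faster linear rate under the PL condition.
\end{abstract}

\section{Introduction}

We are concerned with the problem
\begin{equation}\label{problem}
\min_{w\in\R^d}\Big\{P(w)=\frac1n\sum_{i=1}^nf_i(w)\Big\},
\end{equation}
in which the functions $f_i$ are smooth but need not be convex, and $P^*=\inf P$ is finite. We are given a starting point $w_0$ and a bound $\Delta\ge P(w_0)-P^*$.

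The best general methods for \eqref{problem} use the recursive gradient estimator of {\tt SARAH} \cite{sarah}. When the components are $L$-smooth, {\tt SPIDER} \cite{spider} and {\tt PAGE} \cite{page} reach gradient norm $\eps$ with $\cO(n+\sqrt nL\Delta/\eps^2)$ component gradients. Peng, Tang and Jia \cite{peng} recently showed that no randomized first-order method has a better bound in terms of these parameters.

On badly scaled problems it is common to give each coordinate its own step size. Sadiev et al.\ \cite{source} combined {\tt PAGE} with a diagonal preconditioner $\alpha I\preceq\hat D_t\preceq\Gamma I$ built from Hutchinson's estimate of the Hessian diagonal \cite{bekas,oasis}. Their main theorem gives the resulting method, {\tt Scaled SARAH}, the complexity
\[
\cO\Big(n+\frac\Gamma\alpha\,\frac{\sqrt nL\Delta}{\eps^2}\Big).
\]
Since $\Gamma\ge\alpha$, this bound shows no benefit from scaling. They leave open why a scaled method should outperform an unscaled one.

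Later work has studied smoothness with respect to a fixed matrix \cite{matrix,kovalev}, preconditioners found by backtracking or online learning \cite{kunstner,online}, and preconditioners derived from known bounds on curvature and coordinate interactions \cite{separation}. Here we ask how much can be gained when the Hessian is close to diagonal at every point, although its diagonal is unknown, varies with the point, and can change sign. The closest result we know concerns $n=d=1$. In that case Chewi, Bubeck and Salim \cite{chewi} showed that randomized methods using only gradients have complexity $\Theta(\sqrt{L\Delta}/\eps)$.

\subsection{Notation and Assumptions}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\odot$ for the entrywise product, and $e_j$ for the $j$th basis vector. A random point $\hat w$ is an \emph{$\eps$-solution} if $\EE\|\nabla P(\hat w)\|^2\le\eps^2$. Put $\kappa=L\Delta/\eps^2$ and assume $\kappa\ge1$. The two assumptions below are those of \cite{source}. The second is used only in Theorem~\ref{thm:pl}.

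\begin{assumption}[$L$-smoothness]\label{as:smooth}
Each $f_i$ is twice differentiable and has an $L$-Lipschitz gradient.
\end{assumption}

\begin{assumption}[Polyak--\L{}ojasiewicz condition]\label{as:pl}
For some $\mu\in(0,L]$ and all $w$, we have $\|\nabla P(w)\|^2\ge2\mu(P(w)-P^*)$.
\end{assumption}

Define the \emph{coupling constants}
\[
\delta=\sup_w\min_{D\text{ diagonal}}\|\nabla^2P(w)-D\|,\qquad
\delta_+=\sup_w\min_{D\succeq0\text{ diagonal}}\|\nabla^2P(w)-D\|.
\]
Taking $D=0$ gives $0\le\delta\le\delta_+\le L$, so these constants place no further restriction on the problem. They concern only the average $P$; the component Hessians may be far from diagonal. Either constant may be replaced throughout by an upper bound that is at most $L$. Finally, set
\[
\cC_{\rm PAGE}=n+\frac{\sqrt nL\Delta}{\eps^2},\qquad
\cC_\delta=n+n^{3/4}\Big(\frac{\sqrt{L\delta}\,\Delta}{\eps^2}+\frac{\sqrt{L\Delta}}\eps\Big).
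\]
We use the following result of \cite{page}: under Assumption~\ref{as:smooth}, {\tt PAGE} returns an $\eps$-solution after $\cO(\cC_{\rm PAGE})$ component gradients in expectation.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.7}
\caption{Gradient complexity, without constants. The last two rows also omit polylogarithmic factors. Entries in the PL column are to be multiplied by $\log(\Delta/\eps)$.}\label{tab}
\begin{tabular}{|l|c|c|}
\hline
\textbf{Method}&\textbf{Nonconvex}&\textbf{PL}\\\hline
{\tt Scaled SARAH} \cite{source}&$n+\frac\Gamma\alpha\frac{\sqrt nL\Delta}{\eps^2}$&$n+\frac\Gamma\alpha\frac{\sqrt nL}\mu$\\\hline
{\tt PAGE} \cite{page}&$n+\frac{\sqrt nL\Delta}{\eps^2}$&$n+\frac{\sqrt nL}\mu$\\\hline\hline
This work, $\delta\le L/\sqrt n$&$n+n^{3/4}\big(\frac{\sqrt{L\delta}\Delta}{\eps^2}+\frac{\sqrt{L\Delta}}\eps\big)$&$n+n^{3/4}\frac{\sqrt{L(\delta+\mu)}}\mu$\\\hline
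This work, $\delta=0$&$n+n^{3/4}\frac{\sqrt{L\Delta}}\eps$&$n+n^{3/4}\sqrt{L/\mu}$\\\hline
\end{tabular}
\end{table}

\subsection{Contributions}

Table~\ref{tab} compares the new bounds with earlier ones.

$\bullet$ \textbf{A new scaled method.} {\tt Billiard SARAH} searches for all $d$ step lengths at once. It runs the {\tt SARAH} estimator along a random path that reflects off the faces of a cube. The randomness of the path controls the error in each coordinate separately, at a cost only logarithmic in $d$.

$\bullet$ \textbf{Convergence guarantees.} Under Assumption~\ref{as:smooth} alone, and without knowing $\delta$, we obtain complexity $\tilde\cO(\min\{\cC_{\rm PAGE},\cC_\delta\})$ (Corollary~\ref{cor:main}). The bound has no factor $\Gamma/\alpha$ and never exceeds that of {\tt PAGE} by more than a constant. For $0<\delta\le L/\sqrt n$ and small $\eps$, it is better by the factor $\sqrt{L/(\delta\sqrt n)}$, up to logarithms. For $\delta=0$ the rate improves from $\eps^{-2}$ to $\eps^{-1}$. We also give a bound in terms of $\delta_+$ in which $L$ appears only inside logarithms.

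$\bullet$ \textbf{Matching lower bounds.} Both nonconvex bounds are optimal up to logarithms, for every $n$ and every value of the coupling constant (Theorem~\ref{thm:lower}). This remains true for methods that see whole component Hessians, and hence for every method based on Hutchinson's estimator.

\textbf{Paper outline.} Section~\ref{sec:prec} constructs the scaling. Section~\ref{sec:alg} gives the method and its guarantees, and Section~\ref{sec:lower} gives the lower bounds. Sections~\ref{sec:disc} and~\ref{sec:concl} discuss the results. The proofs are in the appendices.

\section{Diagonal Preconditioner}\label{sec:prec}

Let $C_0$ be a sufficiently large absolute constant, and set
\begin{equation}\label{params}
\begin{gathered}
\Lambda=\lceil C_0\log(2nd\kappa)\rceil,\qquad \bar\delta=\Lambda\delta,\qquad
\lambda=\Lambda^{3/2}\delta+\frac{\eps^2}\Delta,\qquad \rho=\frac\eps{40\lambda},\\
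q=\Big\lceil7\Lambda\Big(1+\sqrt{\tfrac L{\lambda\sqrt n}}\Big)\Big\rceil,\qquad N=qn,\qquad \nu=\frac{4\Lambda L}{q\sqrt n}.
\end{gathered}
\end{equation}
We take $C_0$ so large that $\Lambda\ge\max\{4,\log_2(2d),\log_2\kappa\}$. Then $2\bar\delta\le\sqrt\Lambda\,\bar\delta\le\lambda$.

The first lemma shows that one gradient evaluation approximately answers $d$ separate one-dimensional queries.

\begin{lemma}\label{lem:decouple}
For all $x,y\in\R^d$,
\[
\Big(\sum_{j=1}^d\big[\partial_jP(x)-\partial_jP(y+(x_j-y_j)e_j)\big]^2\Big)^{1/2}\le\lceil\log_2d\rceil\,\delta\,\|x-y\|.
\]
\end{lemma}

At a point $w$, choose $s\in\{\pm1\}^d$ with $s_j\partial_jP(w)\le0$ for all $j$, and define
\[
F^i(u)=-s\odot\nabla f_i(w+s\odot u),\qquad F=\frac1n\sum_iF^i,\qquad h_j(t)=F_j(te_j).
\]
The function $h_j$ is the rate at which $P$ decreases when coordinate $j$ moves alone. It is $L$-Lipschitz, and $h_j(0)\ge0$. Writing $h(u)=(h_j(u_j))_j$, Lemma~\ref{lem:decouple} gives
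\begin{equation}\label{model}
\|F(u)-h(u)\|\le\bar\delta\|u\|.
\end{equation}

Given a set $A$ of coordinates and a trial length $r$, Algorithm~\ref{alg:test} decides which coordinates can take a step of length $r$.

\begin{algorithm}[h]
\caption{{\tt Test}$(w,A,r)$}\label{alg:test}
\begin{algorithmic}[1]
\State Let $Q=\{u:u_j\in[0,r]\text{ for }j\in A,\ u_j=0\text{ for }j\notin A\}$
\State Draw $U^1,\dots,U^q$ independently and uniformly from $Q$, and compute each $F(U^k)$
\State Draw independent uniform phases $\theta_j\in[0,2)$ for $j\in A$
\State Let $X_j(\sigma)=r\operatorname{dist}(\theta_j+\sigma,2\mathbb Z)$ for $j\in A$, and $X_j(\sigma)=0$ for $j\notin A$
\For{$k=0,\dots,N-1$}
\State Put $X^k=X(2k/N)$ and draw a fresh uniform index $i_k\in[n]$
\State $v^k=\begin{cases}F(X^k),&\text{if $n$ divides $k$}\\ v^{k-1}+F^{i_k}(X^k)-F^{i_k}(X^{k-1}),&\text{otherwise}\end{cases}$
\EndFor
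\State A coordinate $j\in A$ \emph{stops} if some $F_j(U^k)\le7\lambda r$ or some $v_j^k\le-\nu r$; otherwise it \emph{passes}
\State For each stopped $j$, let $\tau_j$ be the $j$th coordinate of a point $U^k$ or $X^k$ that stopped it
\end{algorithmic}
\end{algorithm}

The full gradients detect obstacles to descent that are wide, and the cheaper estimates $v^k$ detect those that are steep. An obstacle that is neither wide nor steep cannot undo the decrease.

At any fixed time, the velocity of the path is $r$ times a Rademacher vector $z$ that is independent of the position. The derivative of $F^i_j$ along the path is therefore $r$ times the inner product of a Hessian row with random signs, as in Hutchinson's estimator. Its typical size is at most $Lr$, although the path has speed $r\sqrt{|A|}$.

\begin{lemma}\label{lem:test}
Algorithm~\ref{alg:test} uses at most $4qn$ component gradients. There are numbers $b_j\ge0$ with $\sum_{j\in A}b_j^2\le4\bar\delta^2r^2|A|$ such that, with probability at least $1-9qn^2de^{-\Lambda}$, every $j\in A$ satisfies
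\[
\int_0^rh_j\ge4\lambda r^2-b_jr\quad\text{if $j$ passes},\qquad
h_j(\tau_j)\le8\lambda r+b_j\quad\text{if $j$ stops}.
\]
\end{lemma}

\section{\tt Billiard SARAH}\label{sec:alg}

Algorithm~\ref{alg:main} doubles the trial length until the step is long enough or every coordinate has stopped. In the first case it takes the step. In the second case a nearly stationary point is close by, and simultaneous bisection finds it. Random search followed by bisection is the univariate strategy of \cite{chewi}.

\begin{algorithm}[h]
\caption{{\tt Billiard SARAH}}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} $w_0$, the parameters \eqref{params}, and $T=\lfloor1600\lambda\Delta/\eps^2\rfloor+1$
\For{$t=0,\dots,T-1$}
\State Compute $\nabla P(w_t)$ and the signs $s$; set $u=0$, $A=[d]$, $r=\rho/\sqrt d$
\While{$A\ne\emptyset$ and $\|u\|<\rho$}
\State Run {\tt Test}$(w_t,A,r)$; remove each stopped $j$ from $A$ and store $\tau_j$
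\State Set $u_j=r$ for all $j\in A$, then double $r$
\EndWhile
\If{$\|u\|\ge\rho$}
\State $w_{t+1}=w_t+s\odot u$\label{step:move}
\Else
\State $l=0$
\For{$k=1,\dots,\Lambda$}
\State Compute $F(c)$ at $c=(l+\tau)/2$
\State For each $j$, set $l_j=c_j$ if $F_j(c)>0$, and $\tau_j=c_j$ otherwise
\EndFor
\State \Return whichever of $w_t+s\odot l$ and $w_0$ has the smaller gradient norm
\EndIf
\EndFor
\State \Return $w_0$
\end{algorithmic}
\end{algorithm}

When no partial derivative vanishes, Step~\ref{step:move} is the scaled gradient step $w_{t+1}=w_t-S_t\nabla P(w_t)$ with $S_t=\operatorname{diag}(u_j/|\partial_jP(w_t)|)$. The method needs $\cO(d)$ memory and $\cO(d)$ arithmetic operations per component gradient.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:smooth}, Algorithm~\ref{alg:main} returns an $\eps$-solution $\hat w$. Moreover, $\|\nabla P(\hat w)\|^2\le\eps^2/2$ with probability at least $1-1/(4\kappa)$. The number of component gradients is always
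\[
\cO\Big(\Lambda^{7/2}\Big[\cC_\delta+\frac{n\delta\Delta}{\eps^2}\Big]\Big),
\]
which is $\cO(\Lambda^{7/2}\cC_\delta)$ when $\delta\le L/\sqrt n$.
\end{theorem}

\begin{theorem}\label{thm:pl}
Let Assumptions~\ref{as:smooth} and~\ref{as:pl} hold, with $\delta\le L/\sqrt n$. For any $0<\eps\le\Delta/2$, restarts of Algorithm~\ref{alg:main} give a point with $\EE[P(\hat w)-P^*]\le\eps$ using
\[
\cO\Big(\Big[n+n^{3/4}\frac{\sqrt{L(\delta+\mu)}}\mu\Big]\log^{7/2}\Big(\frac{2ndL}\mu\Big)\log\frac\Delta\eps\Big)
\]
component gradients.
\end{theorem}

When the Hessian is close to a nonnegative diagonal matrix, a much simpler test suffices.

\begin{theorem}\label{thm:plus}
Let Assumption~\ref{as:smooth} hold and use $\delta_+$ in place of $\delta$ in \eqref{params}. Replace {\tt Test} by the rule that stops $j$, with $\tau_j=r$, exactly when $F_j(r\mathbf 1_A)\le7\lambda r$. Then Algorithm~\ref{alg:main} is deterministic and returns an $\eps$-solution using $\cO(\Lambda^{5/2}[n+n\delta_+\Delta/\eps^2])$ component gradients.
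\end{theorem}

Success in Theorem~\ref{thm:main} can be checked with one full gradient. We can therefore search for $\delta$ and keep {\tt PAGE} as a fallback.

\begin{corollary}\label{cor:main}
Under Assumption~\ref{as:smooth}, a method that is given $L,\Delta,\eps$ but not $\delta$ finds an $\eps$-solution with an expected number of component gradients
\[
\cO\big(\min\{\cC_{\rm PAGE},\ \Lambda^{7/2}\cC_\delta\}\big).
\]
\end{corollary}

\section{Lower Bounds}\label{sec:lower}

A \emph{local query} $(i,w)$ returns the germ of $f_i$ at $w$. Thus two functions that agree near $w$ give the same answer. The answer includes the value and all derivatives of $f_i$ at $w$. An algorithm may choose its queries and its output in any randomized, adaptive way.

\begin{theorem}\label{thm:lower}
Let $n\ge1$, $0\le\delta\le L$ and $0<\eps^2\le L\Delta/8$. There is a dimension $d$, polynomial in $n$ and $\kappa$, with the following property. Suppose an algorithm finds an $\eps$-solution of every problem on $\R^d$ that satisfies Assumption~\ref{as:smooth}, has gap at most $\Delta$, and has coupling constant at most $\delta$. Then on some such problem its expected number of local queries is
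\[
\Omega(\min\{\cC_{\rm PAGE},\cC_\delta\}).
\]
For the class defined by a bound on $\delta_+$, the same holds with $\Omega(\min\{\cC_{\rm PAGE},\,n+n\delta_+\Delta/\eps^2\})$.
\end{theorem}

The hard problem is a chain of $K$ blocks of coordinates. Within a block, each coordinate descends steadily except on a narrow rise in one of $2M$ possible cells. Checking a cell takes order $n$ queries, so passing a block takes order $nM$. The rises in later blocks cannot be switched on by earlier blocks, because that would create large off-diagonal derivatives. Instead they are present from the start, and are hidden among many irrelevant coordinates.

The construction draws on the periodic function of \cite{chewi}, the chain method of \cite{carmon}, and the weakly biased tables and flat gates of \cite{peng}. Hiding coordinates in larger groups also appears in \cite{heavy}. The product argument in Lemma~\ref{lem:block} is a standard one from query complexity \cite{shaltiel,drucker}, and we include its proof.

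\section{Discussion}\label{sec:disc}

$\bullet$ \emph{The threshold.} The dimension in Theorem~\ref{thm:lower} is polynomial, so the upper and lower bounds agree up to a power of $\log(2n\kappa)$. If $\delta\ge L/\sqrt n$, no preconditioner built from local information improves the worst-case order of {\tt PAGE}. Below this threshold, Corollary~\ref{cor:main} gives the full possible improvement, up to logarithms.

$\bullet$ \emph{An example.} Let $f_i(w)=\varphi_i(x_i^Tw)$ with $|\varphi_i''|\le1$. Suppose that $x_i=\sigma e_{j(i)}+\tilde x_i$ with $\|\tilde x_i\|\le1$, as happens when a one-hot feature is badly scaled. Then one can take $L=(\sigma+1)^2$, while $\delta\le2\sigma+1$. The coefficient of $\Delta/\eps^2$ changes from $\sqrt n\,\sigma^2$ to $n^{3/4}\sigma^{3/2}$, which is a gain when $\sigma\gg\sqrt n$.

$\bullet$ \emph{The original iteration does not attain these rates.} Take $d=1$, so that $\delta=0$. Let all components equal a function with slope $-2\eps$ on an interval of length $\Theta(\Delta/\eps)$. With $p=1/(n+1)$ and the step size of \cite{source}, {\tt Scaled SARAH} moves at most $2\eps/(L\sqrt n)$ per iteration there. It needs $\Omega(\sqrt nL\Delta/\eps^2)$ iterations to cross the interval.

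$\bullet$ \emph{Weak convexity.} A term $n^{3/4}\sqrt{L\sigma}\,\Delta/\eps^2$ is known for objectives with $\nabla^2P\succeq-\sigma I$; see \cite{zhou} for the upper bounds and for lower bounds under average smoothness. Those results do not imply ours, since a problem with $\delta=0$ can have $\sigma=L$.

\paragraph{Summary.} The constant $\delta$ determines how much can be gained from diagonal structure in the worst case, and component gradients are enough to obtain that gain.

\section{Conclusion}\label{sec:concl}

We have given a diagonally scaled, variance-reduced method that improves on both {\tt Scaled SARAH} and {\tt PAGE} when the coordinates are weakly coupled. Its nonconvex complexity is optimal up to logarithms. We do not know whether the logarithmic dependence on $d$ is necessary, or whether the PL bound is tight. The constants have not been optimized, and the method has not been tested numerically.

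\begin{thebibliography}{99}\small
\bibitem{source} A. Sadiev, A. Beznosikov, A. J. Almansoori, D. Kamzolov, R. Tappenden, M. Tak\'a\v c. Stochastic gradient methods with preconditioned updates. arXiv:2206.00285, 2022.
\bibitem{sarah} L. M. Nguyen, J. Liu, K. Scheinberg, M. Tak\'a\v c. SARAH: A novel method for machine learning problems using stochastic recursive gradient. ICML, 2017.
\bibitem{spider} C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.
\bibitem{page} Z. Li, H. Bao, X. Zhang, P. Richt\'arik. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. ICML, 2021.
\bibitem{peng} Y. Peng, Z. Tang, W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.
\bibitem{bekas} C. Bekas, E. Kokiopoulou, Y. Saad. An estimator for the diagonal of a matrix. Applied Numerical Mathematics 57, 2007.
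\bibitem{oasis} M. Jahani, S. Rusakov, Z. Shi, P. Richt\'arik, M. W. Mahoney, M. Tak\'a\v c. Doubly adaptive scaled algorithm for machine learning using second-order information. ICLR, 2022.
\bibitem{matrix} H. Li, A. Karagulyan, P. Richt\'arik. Variance reduced distributed non-convex optimization using matrix stepsizes. arXiv:2310.04614, 2023.
\bibitem{kovalev} D. Kovalev. SGD with adaptive preconditioning: Unified analysis and momentum acceleration. arXiv:2506.23803, 2025.
\bibitem{kunstner} F. Kunstner, V. S. Portella, M. Schmidt, N. Harvey. Searching for optimal per-coordinate step-sizes with multidimensional backtracking. NeurIPS, 2023.
\bibitem{online} W. Zhang, W. Gao, Y. Ye, M. Udell. Stochastic gradient methods with online scaling. arXiv:2609.11751, 2026.
\bibitem{separation} First-order optimization via curvature separation: Uncovering larger learning rates and sign-based updates for deep learning. arXiv:2612.26282.
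\bibitem{chewi} S. Chewi, S. Bubeck, A. Salim. On the complexity of finding stationary points of smooth functions in one dimension. arXiv:2209.07513, 2022.
\bibitem{carmon} Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Mathematical Programming 184, 2020.
\bibitem{heavy} Adaptive variance reduction under heavy-tailed gradient noise. arXiv:2612.48054.
\bibitem{shaltiel} R. Shaltiel. Towards proving strong direct product theorems. ECCC TR01-009, 2001.
\bibitem{drucker} A. Drucker. Improved direct product theorems for randomized query complexity. Computational Complexity 21, 2012.
\bibitem{zhou} D. Zhou, Q. Gu. Lower bounds for smooth nonconvex finite-sum optimization. arXiv:1901.11224, 2019.
\bibitem{blm} S. Boucheron, G. Lugosi, P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{pisier} G. Pisier. Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Mathematics 1206, 1986.
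\end{thebibliography}

\appendix

\section{Lemmas~\ref{lem:decouple} and~\ref{lem:test}}

For disjoint sets $S,S'\subseteq[d]$, the $(S,S')$ block of a diagonal matrix is zero. The same block of $\nabla^2P$ therefore has norm at most $\delta$. By the mean value inequality,
\begin{equation}\label{cross}
\|\nabla_SP(x+u)-\nabla_SP(x)\|\le\delta\|u\|\qquad\text{whenever $u$ vanishes on $S$}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:decouple}]
Put $u=x-y$, and let $u_S$ agree with $u$ on $S$ and vanish elsewhere. Repeated halving gives nested partitions of $[d]$ that start with $\{[d]\}$ and reach singletons after $\ell=\lceil\log_2d\rceil$ steps. Define $G^k\in\R^d$ by $G^k_S=\nabla_SP(y+u_S)$ for each part $S$ of the $k$th partition.

If $S$ splits into $S_1$ and $S_2$, then \eqref{cross} gives
\[
\|G^k_{S_1}-G^{k+1}_{S_1}\|\le\delta\|u_{S_2}\|,\qquad \|G^k_{S_2}-G^{k+1}_{S_2}\|\le\delta\|u_{S_1}\|.
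\]
Summing squares over the parts yields $\|G^k-G^{k+1}\|\le\delta\|u\|$. The quantity in the lemma is $\|G^0-G^\ell\|$, so the triangle inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
The algorithm computes $2q$ full gradients and makes at most $N$ recursive updates, which gives the cost.

\emph{Averaged slopes.} Let $U$ be uniform on $Q$. For $j\in A$ and $t\in[0,r]$, put
\[
m_j(t)=\EE F_j(U+(t-U_j)e_j),\qquad b_j=\max_{0\le t\le r}|m_j(t)-h_j(t)|.
\]
Each $m_j$ is $L$-Lipschitz. Choose $x\in Q$ so that $x_j$ attains the maximum for every $j\in A$. By \eqref{model}, $\|F(x)-h(x)\|\le\bar\delta r\sqrt{|A|}$. By Lemma~\ref{lem:decouple} and Jensen's inequality,
\[
\big\|(F_j(x)-m_j(x_j))_{j\in A}\big\|\le\bar\delta\,\EE\|x-U\|\le\bar\delta r\sqrt{|A|}.
\]
Together these prove the bound on $\sum b_j^2$. We now consider four events.

\emph{Event 1: $|F_j(V)-m_j(V_j)|\le\lambda r$ for all $j\in A$ and all points $V$ among the $U^k$ and $X^k$.}
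Each such $V$ is uniform on $Q$. Given $V_j$, the value $F_j(V)$ is a $\delta$-Lipschitz function of the other coordinates, by \eqref{cross}. Write those in $A$ as $r\Phi(Z_l)$, where the $Z_l$ are independent standard normal variables and $\Phi$ is their distribution function. A $K$-Lipschitz function of $Z$ differs from its mean by more than $t$ with probability at most $2e^{-t^2/(2K^2)}$ \cite[Theorem~5.6]{blm}. Here $K=\delta r/\sqrt{2\pi}$ and $\lambda\ge\sqrt\Lambda\,\delta$. So Event~1 fails with probability at most $2(q+N)de^{-\Lambda}$. If $\delta=0$, it always holds.

\emph{Event 2: $|F^i_j(X^k)-F^i_j(X^{k-1})|\le B:=2\sqrt{2\Lambda}\,Lr/N$ for all $i,j,k$.}
We adapt the Maurey--Pisier argument \cite{pisier}. Put $g=F^i_j$, so that $\|\nabla g\|\le L$. The increment equals
\[
Y=\int_{2(k-1)/N}^{2k/N}r\langle\nabla g(X(\sigma)),z(\sigma)\rangle\,d\sigma,\qquad z(\sigma)=X'(\sigma)/r.
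\]
For fixed $\sigma$, the entries $z_l(\sigma)$, $l\in A$, are independent uniform signs, and they are independent of $X(\sigma)$. Apply Jensen's inequality in $\sigma$, condition on $X(\sigma)$, and use $\cosh t\le e^{t^2/2}$. This gives
\[
\EE e^{cY}\le\exp\big(c^2(2Lr/N)^2/2\big)\qquad\text{for all }c\in\R.
\]
Hence $\PP(|Y|>B)\le2e^{-\Lambda}$, and Event~2 fails with probability at most $2nNde^{-\Lambda}$.

\emph{Event 3: $|v_j^k-F_j(X^k)|\le\nu r$ for all $j,k$.}
Condition on a path for which Event~2 holds. Each error is a sum of fewer than $n$ independent centered variables, each confined to an interval of length $2B$. Since $\nu r=B\sqrt{2n\Lambda}$, Hoeffding's inequality bounds the conditional failure probability by $2Nde^{-\Lambda}$.

\emph{Event 4: for each $j\in A$, if $I_j=\{t\in[0,r]:m_j(t)\le6\lambda r\}$ has measure greater than $r\Lambda/q$, then it contains some $U^k_j$.}
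The sets $I_j$ are deterministic, so this fails with probability at most $d(1-\Lambda/q)^q\le de^{-\Lambda}$.

All four events hold with probability at least $1-9qn^2de^{-\Lambda}$. Suppose they do. If $j$ stops, then Events~1 and~3 give $m_j(\tau_j)\le8\lambda r$.

If $j$ passes, then Events~1 and~4 show that $I_j$ has measure at most $r\Lambda/q$. Events~1 and~3 give $m_j(X_j^k)\ge-(2\nu+\lambda)r$ for all $k$. Every point of $[0,r]$ is within $r/N$ of some $X_j^k$, and $L/N\le\nu$. Thus $m_j\ge-(3\nu+\lambda)r$ throughout $[0,r]$, and
\[
\int_0^rm_j\ge6\lambda r^2-\frac\Lambda q(7\lambda+3\nu)r^2\ge4\lambda r^2.
\]
The last step uses $q\ge7\Lambda$ and $3\nu\Lambda/q=12\Lambda^2L/(q^2\sqrt n)\le\lambda$. Both claims now follow from $|m_j-h_j|\le b_j$.
\end{proof}

\section{\tt Billiard SARAH}

\begin{lemma}[Descent or stationarity]\label{lem:descent}
Each outer iteration of Algorithm~\ref{alg:main} makes at most $\Lambda$ tests. Suppose that all of them satisfy the conclusion of Lemma~\ref{lem:test}. If the iteration takes a step, then $P(w_{t+1})\le P(w_t)-\lambda\rho^2$. Otherwise $\|\nabla P(w_t+s\odot l)\|^2\le\eps^2/2$.
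\end{lemma}

\begin{proof}
The trial lengths are $r_k=2^k\rho/\sqrt d$. Test $k\ge1$ occurs only if $r_{k-1}\le\|u\|<\rho$. So there are at most $\lceil1+\frac12\log_2d\rceil\le\Lambda$ tests.

Let $u$ be the vector at the end of the while loop. Let $R_j$ be the largest length at which $j$ was tested, and let $\beta_j$ be the largest of its numbers $b_j$. Since $R_j\le\max\{2u_j,r_0\}$ and the lengths double,
\begin{equation}\label{Rbeta}
\|R\|\le\sqrt5\max\{\|u\|,\rho\},\qquad
\|\beta\|\le\sqrt{4\bar\delta^2\cdot\tfrac43\|R\|^2}\le2.6\,\lambda\max\{\|u\|,\rho\}.
\end{equation}

Suppose that $\|u\|\ge\rho$. Every $j$ with $u_j>0$ passed the test at length $u_j$. By \eqref{model} and \eqref{Rbeta},
\begin{align*}
P(w_t)-P(w_{t+1})&=\int_0^1\langle F(\sigma u),u\rangle\,d\sigma
\ge\sum_j\int_0^{u_j}h_j-\frac{\bar\delta}2\|u\|^2\\
&\ge4\lambda\|u\|^2-\|\beta\|\|u\|-\frac\lambda4\|u\|^2\ge\lambda\rho^2.
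\end{align*}

Suppose instead that $\|u\|<\rho$. Then every coordinate has stopped, and all bisection points lie in $\prod_j[0,R_j]$. Let $\zeta_j$ be the maximum of $|F_j(c)-h_j(c_j)|$ over the $\Lambda$ midpoints $c$. By \eqref{model}, $\|\zeta\|\le\sqrt\Lambda\,\bar\delta\|R\|\le\lambda\|R\|$. The inequalities
\[
h_j(l_j)\ge-\zeta_j,\qquad h_j(\tau_j)\le8\lambda R_j+\beta_j+\zeta_j
\]
hold initially and are preserved by each update. At the end, $L(\tau_j-l_j)\le2^{-\Lambda}LR_j\le\lambda R_j$. Hence $|h_j(l_j)|\le9\lambda R_j+\beta_j+\zeta_j$. Using \eqref{model} and \eqref{Rbeta} again,
\[
\|F(l)\|\le10.5\,\lambda\|R\|+\|\beta\|\le27\lambda\rho<\eps/\sqrt2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $T=\cO(\Lambda^{3/2}\kappa)$ and $q=\cO(\Lambda\sqrt\kappa)$. Apply Lemma~\ref{lem:test}, conditionally on the past, to each of the at most $T\Lambda$ tests. The probability that some test fails is $\cO(\Lambda^{7/2}\kappa^{3/2}n^2de^{-\Lambda})$. This is at most $1/(4\kappa)$ when $C_0$ is large enough.

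Suppose that no test fails. Since $T\lambda\rho^2>\Delta$, Lemma~\ref{lem:descent} shows that the algorithm reaches the bisection and returns a point with $\|\nabla P(\hat w)\|^2\le\eps^2/2$. In every case $\|\nabla P(\hat w)\|^2\le\|\nabla P(w_0)\|^2\le2L\Delta$. Therefore
\[
\EE\|\nabla P(\hat w)\|^2\le\frac{\eps^2}2+\frac{2L\Delta}{4\kappa}=\eps^2.
\]
The cost is
\begin{equation}\label{cost}
\cO(T\Lambda qn)=\cO\big(\Lambda^2(n\lambda+n^{3/4}\sqrt{L\lambda})\Delta/\eps^2\big).
\end{equation}
Substituting $\lambda$ gives the stated bound. Finally, $n\delta\le n^{3/4}\sqrt{L\delta}$ when $\delta\le L/\sqrt n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pl}]
Maintain a point $x_k$ and a bound $\Delta_k\ge P(x_k)-P^*$, starting from $(w_0,\Delta)$. Run Algorithm~\ref{alg:main} from $x_k$ with gap bound $\Delta_k$ and accuracy $\sqrt{\mu\Delta_k}$, so that $\kappa=L/\mu$. If the output has squared gradient norm at most $\mu\Delta_k/2$, accept it and set $\Delta_{k+1}=\Delta_k/4$. This is a valid bound by Assumption~\ref{as:pl}. Otherwise keep $x_k$ and $\Delta_k$.

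Acceptance has conditional probability at least $3/4$, so $\EE\Delta_{k+1}\le\frac7{16}\EE\Delta_k$. Thus $\lceil\log_2(\Delta/\eps)\rceil$ runs suffice. Theorem~\ref{thm:main} gives the cost of each run.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plus}]
Set $b_j=|F_j(r\mathbf 1_A)-h_j(r)|$ for $j\in A$. By \eqref{model}, $\sum b_j^2\le\bar\delta^2r^2|A|$. A stopped coordinate has $h_j(r)\le7\lambda r+b_j$. A passing coordinate has $h_j(r)>7\lambda r-b_j$. Since $h_j'=-\partial_{jj}P\le\delta_+\le\lambda$, it satisfies $h_j\ge6\lambda r-b_j$ on $[0,r]$.

The conclusion of Lemma~\ref{lem:test} therefore always holds, and a test costs $n$ component gradients. Lemma~\ref{lem:descent} gives correctness and the total cost $\cO(T\Lambda n)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Run Algorithm~\ref{alg:main} from $w_0$ with the guesses $\delta_k=\min\{4^k\eps^2/\Delta,L\}$ for $k=0,1,\dots$. Stop when an output has gradient norm at most $\eps$. If the total cost reaches $\cC_{\rm PAGE}$ first, abandon the search and run {\tt PAGE}. The result is an $\eps$-solution, and the expected cost is $\cO(\cC_{\rm PAGE})$. This proves the claim when $\delta>L/\sqrt n$, because then $\cC_\delta\ge\cC_{\rm PAGE}$.

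Now let $\delta\le L/\sqrt n$. The first guess with $\delta_k\ge\delta$ is at most $4\delta+\eps^2/\Delta$. Summing \eqref{cost} geometrically, the runs up to and including this one cost $\cO(\Lambda^{7/2}\cC_\delta)$. If the search is abandoned during these runs, then $\cC_{\rm PAGE}$ satisfies the same bound. The search continues past these runs with probability at most $1/(4\kappa)$, which adds $\cO(\cC_{\rm PAGE}/\kappa)=\cO(n)$ to the expected cost.
\end{proof}

\section{Lower Bounds}

Auxiliary notation in this appendix is independent of that above, and $C$ denotes absolute constants. We take $w_0=0$. Fix integers $M,K\ge1$ and put $N=\lceil nM/10^4\rceil$.

\subsection{Construction}

Let $W_1=\bigcup_{p\ge0}[3+4p,4+4p]$ and $W_2=\bigcup_{p\ge0}[5+4p,6+4p]$, where $p$ ranges over integers. Fix the following $C^\infty$ functions, all bounded together with their first two derivatives:
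\begin{itemize}\setlength\itemsep{0pt}
\item $b\ge0$ has compact support in $(0,1)$ and integral $1$;
\item $\omega$ takes values in $[0,1]$, is $0$ on $(-\infty,1]$ and is $1$ on $[2,\infty)$;
\item $\gamma$ takes values in $[0,1]$, is $0$ on $(-\infty,0.8]$ and is $1$ on $[0.9,\infty)$;
\item $\chi$ takes values in $[0,1]$, is $1$ on $(-\infty,1]$, is $0$ on $[6,\infty)$ and has $|\chi'|\le1/4$;
\item $a$ is nonincreasing, with $a'\le-3$ on $[-1,2]$;
\item $g_1,g_2$ take values in $[0,1]$, have disjoint supports in $(2,\infty)$, and $g_\theta=1$ on $W_\theta$.
\end{itemize}
Put $A=1+\|a\|_\infty\|\gamma'\|_\infty\max_\theta\|g_\theta'\|_\infty$.

\paragraph{One coordinate.} Divide $[3,4)\cup[5,6)$ into $2M$ cells of length $1/M$, and name each cell by its left endpoint $c$. Let $h=\lfloor n/2\rfloor$ and $s=\lceil\sqrt n/2\rceil$.

A random \emph{table} is drawn as follows. Choose a special cell $c^*$ uniformly. The \emph{type} of the table is the $\theta\in\{1,2\}$ with $c^*\in W_\theta$. Independently for each cell $c$, choose a column $(X_{i,c})_i\in\{0,1\}^n$ uniformly among those with $h$ ones if $c\ne c^*$, and with $h+s$ ones if $c=c^*$. Then
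\[
\xi_{i,c}=\frac{nX_{i,c}-h}s\qquad\text{satisfies}\qquad|\xi_{i,c}|\le2\sqrt n,\qquad\frac1n\sum_i\xi_{i,c}=\mathbf 1[c=c^*].
\]
Reading row indices modulo $n$, define $\psi_i(0)=0$ and
\begin{equation}\label{psi}
\psi_i'(t)=-\omega(t)(t+A)+4AM\sum_{p\ge0}\sum_c\xi_{i+p,c}\,b\big(M(t-4p-c)\big).
\end{equation}
The bumps have disjoint supports. Hence $\psi_i=0$ on $(-\infty,1]$, $|\psi_i'(t)|\le|t|+C\sqrt nM$, and $|\psi_i''|\le C\sqrt nM^2$. The function $\phi(t)=t^2/2+\frac1n\sum_i\psi_i(t)$ satisfies
\begin{equation}\label{phi}
\phi'(t)=(1-\omega(t))t-A\omega(t)+4AM\sum_{p\ge0}b\big(M(t-4p-c^*)\big).
\end{equation}
Each bump in \eqref{phi} has integral $4A$, so $\phi$ is $4$-periodic on $[2,\infty)$. It follows that $\phi\ge-5A$. Also $|\phi''|\le CM^2$.

\paragraph{The chain.} Choose an integer $m=\cO(N\log(2nMK))$ such that
\begin{equation}\label{mchoice}
(2Mnm+1)^N\,0.92^m\le\frac1{8K^2N}.
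\end{equation}
Put $\varrho=C_1\sqrt{nm}\,M$, where $C_1\ge1$ is a large absolute constant, and $D=7\varrho^2+8$. Let $d_0=\lceil8K^2NmD\rceil$ if $K\ge2$, and $d_0=m$ if $K=1$.

Split $d=Kd_0$ coordinates into $K$ fixed \emph{pools} of size $d_0$. Independently in each pool $k$, choose a uniformly random subset $B_k$ of size $m$. Give each $j\in B_k$ an independent table, with type $\theta_j$ and functions $\psi_{ij}$ and $\phi_j$. Let $x^k$ be the restriction of $w$ to $B_k$, and $y^k$ its restriction to the rest of pool $k$. Define $S_0=1$ and
\[
\Psi_{ik}=\sum_{j\in B_k}\psi_{ij}(w_j),\qquad R_k^2=\varrho^2+\|x^k\|^2,\qquad S_k=\frac1m\sum_{j\in B_k}g_{\theta_j}(w_j).
\]
The components are
\begin{equation}\label{hard}
f_i(w)=\frac12\|w\|^2+\sum_{k=1}^K\Big[\chi\Big(\frac{\|y^k\|^2}{R_k^2}\Big)\Psi_{ik}+\gamma(S_{k-1})\sum_{j\in B_k}a(w_j)\Big].
\end{equation}

\begin{lemma}\label{lem:geometry}
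Every realization of \eqref{hard} has the following properties.
\begin{enumerate}\setlength\itemsep{0pt}
\item[(i)] $\|\nabla^2f_i\|\le C\sqrt nM^2$ and $\|\nabla^2P\|\le CM^2$. The coupling constant $\delta$ of $P$ is at most $C$, and is zero if $K=1$.
\item[(ii)] $P(0)-P^*\le CKm$.
\item[(iii)] If $S_K(w)\le0.9$, then $\|\nabla P(w)\|\ge\sqrt{m/10}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $C_1$ large, $\|\nabla\Psi_{ik}\|\le\|x^k\|+\varrho\le2R_k$. Integrating from the origin gives $|\Psi_{ik}|\le\|x^k\|^2/2+\varrho\|x^k\|\le R_k^2$.

Where $\|y^k\|^2/R_k^2\le6$, this ratio has gradient $\cO(1/R_k)$ and Hessian $\cO(1/R_k^2)$. Its composition $\chi_k$ with $\chi$ therefore satisfies these bounds everywhere. By the product rule,
\[
\|\nabla^2(\chi_k\Psi_{ik})-\chi_k\nabla^2\Psi_{ik}\|\le C.
\]
The matrix $\nabla^2\Psi_{ik}$ is diagonal, and different $k$ involve disjoint pools.

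Next, $S_k$ has gradient $\cO(m^{-1/2})$ and Hessian $\cO(m^{-1})$. The sum $\sum_{j\in B_k}a(w_j)$ has value $\cO(m)$, gradient $\cO(\sqrt m)$ and Hessian $\cO(1)$. So each term containing $\gamma$ has Hessian $\cO(1)$. It involves only two adjacent pools, so the sum of these terms also has Hessian $\cO(1)$.

Thus $\nabla^2f_i$ is within $C$ of the diagonal matrix $\sum_k\chi_k\nabla^2\Psi_{ik}$. The bounds on $\psi_{ij}''$ and $\phi_j''$ give the claimed estimates. When $K=1$ there is no $y^1$, and \eqref{hard} is a sum of univariate functions.

(ii) Write $\bar\Psi_k=\frac1n\sum_i\Psi_{ik}$. The quantity
\[
\tfrac12\|x^k\|^2+\chi_k\bar\Psi_k=\tfrac12(1-\chi_k)\|x^k\|^2+\chi_k\sum_{j\in B_k}\phi_j(w_j)
\]
vanishes at the origin and is at least $-5Am$. Each term containing $\gamma$ is at most $Cm$ in absolute value.

(iii) Let $k$ be the first index with $S_k\le0.9$, so that $\gamma(S_{k-1})=1$. We have
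\[
\nabla_{y^k}P=\big(1+2\chi'\bar\Psi_k/R_k^2\big)y^k,
\]
whose norm is at least $\|y^k\|/2$. This settles the case $\|y^k\|\ge\varrho$. Otherwise $\chi_k=1$ near $w$.

At least $m/10$ indices $j\in B_k$ have $g_{\theta_j}(w_j)<1$, and hence $w_j\notin W_{\theta_j}$. For these indices the bumps in \eqref{phi} vanish, and
\[
\partial_jP=(1-\omega(w_j))w_j-A\omega(w_j)+a'(w_j)+\gamma'(S_k)\,g_{\theta_j}'(w_j)\,\frac1m\sum_{l\in B_{k+1}}a(w_l).
\]
The last term is absent if $k=K$. It is zero for $w_j\le2$, and it is always at most $A-1$. Considering the ranges $w_j\le-1$, $-1\le w_j\le2$ and $w_j\ge2$, we get $\partial_jP\le-1$ in each.
\end{proof}

\subsection{The cost of passing the chain}

\begin{lemma}\label{lem:block}
Suppose that an algorithm is given $B_k$ and all data of the other pools. It asks for at most $N-1$ germs of the functions $\Psi_{ik}$, and then names a point $w$. Then $\PP(S_k(w)\ge0.8)\le1/(8K^2N)$.
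\end{lemma}

\begin{proof}
\emph{Step 1: one table.} We claim that after reading at most $N-1$ entries of a table, no algorithm guesses its type with probability above $0.6$. Unread entries of a column are exchangeable, so we may assume that each column is read in order.

Put $r=\lfloor n/1000\rfloor$. The laws of the first $r$ entries of an ordinary column and of a special column are within total variation distance $0.04$. This is trivial if $r=0$. Otherwise $n\ge1000$. After any history of $t<r$ entries, the conditional probabilities $p_0$ and $p_1$ of a one in the two cases satisfy
\[
p_0\in[0.49,0.51],\qquad p_1-p_0=\frac s{n-t}\le\frac{0.6}{\sqrt n}.
\]
The conditional relative entropy is at most $(p_1-p_0)^2/(p_0(1-p_0))\le2/n$. The chain rule and Pinsker's inequality bound the distance by $\sqrt{r/n}<0.04$.

Couple the table to one whose columns are all ordinary and which is independent of $c^*$. We can arrange that the two agree outside column $c^*$, and that the first $r$ entries of this column agree with probability at least $0.96$. On the ordinary table, the guess is correct with probability $1/2$. At most $(N-1)/(r+1)\le M/10$ columns are read beyond entry $r$, so $c^*$ is among them with probability at most $0.05$. The success probability on the true table is therefore at most $0.5+0.04+0.05<0.6$.

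\emph{Step 2: many tables.} Suppose an algorithm reads at most $N-1$ entries from each of $m$ independent tables and guesses all their types. Let $Z$ be the number of correct guesses. Fix the algorithm's random seed. Given the history, the tables are still independent, each conditioned on its own revealed entries.

Let $V_j$ be the largest conditional expectation of $2^{\mathbf 1[\text{guess $j$ is correct}]}$ attainable with the remaining budget for table $j$. Reading table $j$ does not increase $V_j$ in expectation, and leaves the other factors unchanged. So $\prod_jV_j$ is a supermartingale. By Step~1 it starts at no more than $1.6^m$, and at the end it dominates the conditional expectation of $2^Z$. Hence
\[
\PP(Z\ge0.8m)\le(1.6/2^{0.8})^m\le0.92^m.
\]

\emph{Step 3: germs.} By \eqref{psi}, the germ of $\psi_{ij}'$ at $w_j$ depends on at most one entry of table $j$. It remains to supply the value $\Psi_{ik}(w)$.

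Because the rows are shifted cyclically, the bumps from any $n$ consecutive values of $p$ have total integral exactly $4An$. Remove as many such groups as possible from the cells lying entirely to the left of $w_j$. At most $2Mn$ cells remain, and each contributes $4A(nX-h)/s$ for an entry $X\in\{0,1\}$. So the germ of $\Psi_{ik}$ is determined by at most one entry per table and one integer in $\{0,\dots,2Mnm\}$, namely the total number of ones in the remaining cells.

Simulate the given algorithm by reading those entries and guessing each integer uniformly. Continue arbitrarily if the answers become inconsistent. Given the tables and the algorithm's seed, all guesses are right with probability at least $(2Mnm+1)^{-N}$. From the final point $w$, guess type $1$ for $j$ if $g_1(w_j)>0$, and type $2$ otherwise. The supports of $g_1$ and $g_2$ are disjoint, so $Z\ge mS_k(w)$. Step~2 and \eqref{mchoice} complete the proof.
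\end{proof}

\begin{lemma}\label{lem:chain}
If an algorithm makes fewer than $KN$ local queries to \eqref{hard}, then its output satisfies $\|\nabla P(\hat w)\|\ge\sqrt{m/10}$ with probability at least $3/4$.
\end{lemma}

\begin{proof}
Pad the run with extra queries and count the output as query $KN$. Divide the queries into $K$ phases of length $N$. Consider a modified run in which phase $k$ is answered using \eqref{hard} with the sum truncated after term $k$. These answers do not depend on the later pools. They depend on the tables of pool $k$ only through germs of $\Psi_{ik}$.

Let $w$ be a query in phase $k$ of the modified run. It is chosen after at most $N-1$ answers in that phase. For each $l\ge k$, Lemma~\ref{lem:block} gives $S_l(w)<0.8$, except with probability $1/(8K^2N)$. For each $l>k$, the set $B_l$ is independent of $w$. By Markov's inequality,
\[
D\|x^l\|^2\le\|x^l\|^2+\|y^l\|^2,
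\]
except with probability $mD/d_0\le1/(8K^2N)$. All these conditions hold for all $KN$ queries with probability at least $3/4$.

On this event, every omitted term $l>k$ vanishes near $w$. Indeed, $\gamma(S_{l-1})=0$ near $w$. If $\|x^l\|<1$, then $\Psi_{il}=0$ near $w$. If $\|x^l\|\ge1$, then $\|y^l\|^2\ge7(\varrho^2+1)\|x^l\|^2\ge7R_l^2$, so $\chi_l=0$ near $w$.

By induction on the queries, the true and modified runs coincide. The output has $S_K<0.8$, and Lemma~\ref{lem:geometry}(iii) applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\emph{The term $n$.} We use the standard hidden-component example. Let $i^*\in[n]$ and $\sigma\in\{\pm1\}$ be independent and uniform, and put
\[
f_i(w)=\tfrac L2\|w\|^2-n\sigma\sqrt{2L\Delta}\,\mathbf 1[i=i^*]\,w_1.
\]
The gap is $\Delta$ and both coupling constants are zero. Compare a run of at most $n/4$ queries with the run in which every answer comes from $L\|w\|^2/2$. With probability at least $3/8$, the algorithm misses $i^*$ and its output satisfies $\sigma\hat w_1\le0$. In that case $\|\nabla P(\hat w)\|^2\ge2L\Delta$.

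An algorithm with expected cost at most $n/16$ exceeds $n/4$ queries with probability at most $1/4$. It therefore has $\EE\|\nabla P(\hat w)\|^2\ge L\Delta/4>\eps^2$. So $\Omega(n)$ queries are necessary, in every dimension.

\emph{Rescaling.} Let $C\ge1$ be a constant for which Lemma~\ref{lem:geometry} holds. For $\lambda>0$, replace the components \eqref{hard} by $\lambda t^2f_i(w/t)$, where $\lambda t\sqrt{m/10}=2\eps$. The new problem has
\[
\text{smoothness}\le C\lambda\sqrt nM^2,\qquad\text{coupling}\le C\lambda,\qquad\text{gap}\le40CK\eps^2/\lambda,
\]
and its coupling is zero if $K=1$. By Lemma~\ref{lem:chain} and Markov's inequality, an algorithm with expected cost at most $KN/4$ has gradient norm at least $2\eps$ with probability at least $1/2$. Hence it fails to give an $\eps$-solution on some realization. So $\Omega(nMK)$ queries are necessary whenever the rescaled problems belong to the class.

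\emph{The bound for $\delta$.} If $L/(C\sqrt n)<40C\eps^2/\Delta$, then $\cC_{\rm PAGE}=\cO(n)$ and we are done. Otherwise take
\[
\lambda=\min\Big\{\max\Big\{\frac\delta C,\frac{40C\eps^2}\Delta\Big\},\frac L{C\sqrt n}\Big\},\qquad
K=\Big\lfloor\frac{\lambda\Delta}{40C\eps^2}\Big\rfloor,\qquad
M=\Big\lfloor\sqrt{\frac L{C\lambda\sqrt n}}\Big\rfloor.
\]
Then $K,M\ge1$, the smoothness is at most $L$, and the gap is at most $\Delta$. Either $C\lambda\le\delta$ or $K=1$, so the coupling is at most $\delta$. Finally,
\[
n+nMK=\Omega\big(n+n^{3/4}\sqrt{L\lambda}\,\Delta/\eps^2\big)=\Omega(\min\{\cC_{\rm PAGE},\cC_\delta\}).
\]

\emph{The bound for $\delta_+$.} Take $M=1$, $\lambda=\min\{\delta_+,L/\sqrt n\}/C$, and $K$ as above. If $K=0$, the claimed bound is $\cO(n)$. Otherwise the rescaled objective has $\|\nabla^2P\|\le C\lambda\le\delta_+$, so the problem belongs to the class. The quantity $n+nK$ has the claimed order.

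In both cases $K,M\le\kappa$, so the dimension $Kd_0$ is polynomial in $n$ and $\kappa$. \qed

\end{document}
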